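# Winning Without Rescaling: A Density Threshold for the Lottery Ticket Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The lottery ticket hypothesis asserts that a randomly initialized network contains a sparse subnetwork that trains as well as the whole. Existing theory for deep networks largely omits training, or else rescales the surviving weights or their updates. We prove the hypothesis with the weights and learning rates left untouched. Our setting is the feature-learning (maximal-update) parametrization with a smooth activation and at least four hidden layers. The input dimension and the number of steps are fixed while the width $n$ grows. At any density $p\gg(n\log n)^{-1/2}$, one mask, chosen without data, reproduces the dense network's predictions and last-layer features at every step and on every dataset. For bounded activations this density is optimal: when $p\ll(n\log n)^{-1/2}$, every subnetwork remains asymptotically constant in its input. So does every subnetwork of vanishing density whose weights are drawn afresh.

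## 1 Introduction

Wide networks are trained under two scaling conventions. Hidden weights have size $n^{-1/2}$, so that $n$ of them produce a signal of order one. Their updates have size $n^{-1}$, so that $n$ of them produce a change of order one. Pruning disturbs both conventions. A neuron that keeps a vanishing fraction of its inputs typically receives almost no signal and hardly learns.

Experiments nevertheless show that some sparse subnetworks train well from their original weights, and much less well once those weights are resampled (Frankle & Carbin, 2019). These *winning tickets* depend strongly on the signs of the initial weights (Zhou et al., 2019) and can transfer between datasets (Morcos et al., 2019). There is now a large theory of what pruned networks can represent. The original hypothesis concerns what they can learn, and Wang et al. (2025) describe that formulation as unproven.

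Can a mask alone, with no change to the weights or the optimizer, preserve the training of a deep network that learns features? If so, how sparse can it be?

We answer both questions in the large-width limit. A mask can restore the signal by selecting large weights with coherent signs. These edges are too few to learn at the original rate. We therefore let a second, much smaller set of edges store the changes that the dense hidden layers would have made.

**Summary of Contributions.**

- **Tickets for the Unmodified Protocol (Sec. 2).** Above density $(n\log n)^{-1/2}$, one mask follows the dense network uniformly over datasets, batch sizes, losses and learning-rate schedules.
- **A Matching Lower Bound (Sec. 3).** Below that density, no subnetwork with a bounded activation learns a nonconstant function, even if its mask depends on the data.
- **The Role of Initialization (Sec. 3).** For the same activations, masks that are independent of the weights fail at every vanishing density.

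### 1.1 Background and Related Work

**Strong tickets.** A sufficiently large random network can be pruned to approximate a given smaller one (Malach et al., 2020; Pensia et al., 2020; Burkholz, 2022). The universal tickets of Burkholz et al. (2022) allow a final linear map to be refitted. These results do not describe gradient descent on the whole subnetwork.

**Tickets that are trained.** Zhang et al. (2021) analyze pruned networks with one hidden layer in a teacher–student model. Yang & Wang (2023) show that random pruning preserves the neural tangent kernel when the weights are rescaled. Dey et al. (2024) rescale both weights and learning rates with the density.

The closest theorem is the dynamical lottery ticket theorem of Wang et al. (2025). It compresses one layer to polylogarithmic width while preserving training, by reweighting the remaining neurons and their gradients. It leaves the deep case open. Wang, Wang & Ziyin (2026) compress the function of a deep network, but not its training. We preserve training in deep networks and allow no reweighting. Our lower bound shows that polylogarithmic size is then impossible for bounded activations.

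**Duplicated neurons and emulation.** Duplicating neurons embeds a narrow network in a wide one (Fukumizu & Amari, 2000). Joudaki et al. (2026) show that duplicates persist under training as long as row and column sums agree within each block of weights. We use approximate forms of this forward-and-backward condition, since a mask can control sums of weights although it cannot equalize them. Our partition argument is in the spirit of weak regularity (Frieze & Kannan, 1999), and our thinning step follows Achlioptas & McSherry (2007). Storing another learner's state in designated weights goes back to Abbe & Sandon (2020), who design the architecture and initialization for that purpose.

## 2 Universal Tickets: Masks That Follow Gradient Descent

Fix $d\ge1$ and a number $L$ of hidden layers. Inputs lie in $X=\{1\}\times\{x'\in\mathbb R^d:|x'|\le1\}$. The constant coordinate has index $0$ and supplies the first-layer bias. For $u,v\in\mathbb R^n$, write
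$$\langle u,v\rangle=\tfrac1n u^\top v,\qquad \|u\|^2=\langle u,u\rangle,\qquad u\otimes v=\tfrac1n uv^\top .$$

The network has parameters $\theta=(U,W_2,\dots,W_L,a)$ and computes
$$z_1=Ux,\qquad h_l=\phi(z_l),\qquad z_l=W_lh_{l-1},\qquad f=\langle a,h_L\rangle .$$
Initially all entries are independent. Those of $U$ and $a$ are $\mathcal N(0,1)$, and those of $W_l$ are $\mathcal N(0,1/n)$. The backward vectors are
$$g_L=a,\qquad \delta_l=\phi'(z_l)\odot g_l,\qquad g_{l-1}=W_l^\top\delta_l .$$

We use the maximal-update learning rates of Yang & Hu (2021). Equivalently, gradients are taken with respect to the squared norm $\frac1n\|U\|_F^2+\sum_l\|W_l\|_F^2+\|a\|^2$:
$$\nabla f=\big(\delta_1x^\top,\ (\delta_l\otimes h_{l-1})_{l=2}^L,\ h_L\big).$$

A *$(T,\Lambda)$-run* is a sequence of $T$ finite batches of arbitrary sizes. Each batch element is a pair $(x_b,\psi_b)$, where $x_b\in X$ and $\psi_b:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz with $|\psi_b(0)|\le\Lambda$. One step is
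$$\theta_{t+1}=\theta_t-\operatorname{avg}_b\ \psi_b\big(f(\theta_t,x_b)\big)\,\nabla f(\theta_t,x_b).$$
Taking $\psi_b=\eta_t\,\partial_f\ell(\cdot,y_b)$ gives full-batch or stochastic gradient descent. This covers the squared and logistic losses with bounded labels and step sizes.

A *mask* $M$ is a binary array with the shape of $\theta$, and its *density* is its fraction of ones. The masked network starts from $M\odot\theta_0$ and follows the same rule with $M\odot\nabla f$ in place of $\nabla f$. A superscript $M$ denotes its quantities.

**Definition 2.1 (Tracking error).**
$$\operatorname{err}_{T,\Lambda}(M)=\sup_{\text{runs}}\ \max_{t\le T}\ \sup_{x\in X}\Big(|f^M_t(x)-f_t(x)|+\|h^M_{L,t}(x)-h_{L,t}(x)\|\Big).$$

**Remark 2.1.** A small tracking error means that the two networks have nearly the same value of every Lipschitz test loss after the same number of steps. Because of the supremum over runs, one mask must serve all tasks, including datasets that grow with $n$.

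Throughout, we assume that:

- $\phi'$ is bounded and Lipschitz;
- $\phi$ is $C^\infty$ near $0$, with $\phi'(0)\ne0$;
- $\phi^{(j)}(0)\neq0$ either for all odd $j$ or for all even $j\ge2$.

Examples are tanh, the sigmoid, erf, softplus, GELU and SiLU.

**Theorem 2.1 (Universal winning tickets).** *Let $L\ge4$ and $p_n\sqrt{n\log n}\to\infty$. There are masks $M_n$ of density at most $p_n$, depending only on the initialization, such that for every $T$ and $\Lambda$,*
$$\operatorname{err}_{T,\Lambda}(M_n)\to0\quad\text{in probability}.$$

The proof is in Appendices A.1–A.4.

**Proof idea.** *Blocks.* All forward and backward vectors, over all runs, are nearly constant on a bounded number of blocks of neurons. The hidden matrices can therefore be replaced by a bounded number of trainable scalars.

*Fixed edges.* Among a neuron's incoming weights are many of size $\sqrt{\log n/n}$. Keeping $O(\sqrt{n/\log n})$ of them, with suitable signs, realizes any prescribed bounded connection between blocks. The effect of training on these edges vanishes. They can thus implement a fixed network that takes the trainable scalars as additional inputs.

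*Memory edges.* Each scalar is stored by $n^{3/5}$ second-layer neurons, each with $\Theta(n^{3/5})$ incoming edges. The effective learning rate of such a group is proportional to its in-degree divided by its size. The mask can tune this ratio to match dense training.

**Remark 2.2.** The ticket reproduces the last-layer features neuron by neuron. Its intermediate layers are organized differently from those of the dense network.

## 3 Collapse of Learning Below the Threshold

We now ask when a subnetwork can learn anything at all. For fixed $T\ge1$ and $\Lambda>0$, define
$$\operatorname{osc}(M)=\sup_{\text{runs}}\ \max_{t\le T}\ \sup_{x,x'\in X}|f_t^M(x)-f_t^M(x')|.$$

**Theorem 3.1 (Collapse).** *Let $L\ge2$, and suppose also that $\phi$ is bounded.*

1. ***Masks below the threshold.*** *If $p_n\sqrt{n\log n}\to0$, the maximum of $\operatorname{osc}(M)$ over all masks of density at most $p_n$ tends to zero in probability.*
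2. ***Masks independent of the weights.*** *If $M_n$ has density at most $p_n\to0$ and is independent of the initial $W_L$, then $\operatorname{osc}(M_n)\to0$ in probability.*
3. ***The dense network.*** *There is $c_0>0$ such that the all-ones mask has $\operatorname{osc}\ge c_0$ with probability tending to one.*

The proof is in Appendix A.5.

**Implication for sparsity.** The masks in parts 1 and 2 have tracking error at least $c_0/2-o(1)$. For bounded activations and $L\ge4$, the threshold for winning tickets is therefore $n^{3/2}/\sqrt{\log n}$ weights out of $\Theta(n^2)$. Access to the data does not lower it.

**Implication for reinitialization.** Take any density with $(n\log n)^{-1/2}\ll p_n\ll1$. With its original weights, the mask of Theorem 2.1 matches dense training. With fresh weights, the same mask yields an asymptotically constant predictor. This is a rigorous counterpart of the control experiment of Frankle & Carbin (2019).

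## 4 Conclusion

In wide feature-learning networks, winning tickets exist under the original training protocol, and one ticket suffices for all datasets. For bounded activations, they appear at density $(n\log n)^{-1/2}$.

The result is asymptotic. It gives no rate in the width and no useful bound on the dependence on $d$ or $T$. It also does not show that iterative magnitude pruning finds these masks. The cases of two or three hidden layers and of ReLU remain open, as does the optimal density for unbounded activations.

## References

- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. JACM, 2007.
- A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Annals of Probability, 2016.
- R. Burkholz. Most activation functions can win the lottery without excessive depth. NeurIPS, 2022.
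- R. Burkholz, N. Laha, R. Mukherjee, A. Gotovos. On the existence of universal lottery tickets. ICLR, 2022.
- N. Dey, S. Bergsma, J. Hestness. Sparse maximal update parameterization. NeurIPS, 2024.
- J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.
- A. Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. ICLR, 2026.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.
- A. Morcos, H. Yu, M. Paganini, Y. Tian. One ticket to win them all. NeurIPS, 2019.
- A. Pensia et al. Optimal lottery tickets via subset sum. NeurIPS, 2020.
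- A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.
- H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.
- G. Yang, E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
- H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned neural networks. AISTATS, 2023.
- S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Why lottery ticket wins? NeurIPS, 2021.
- H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. NeurIPS, 2019.

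## A Theoretical Appendix

### A.1 Preliminaries: Restatement and a Comparison Lemma

Draw the initializations for all widths independently on one probability space.

**Theorem A.1 (Universal winning tickets, restated).** *Fix $T$, $\Lambda$ and $L\ge4$. Almost surely, for every $\varepsilon_0>0$ there is $C$ such that, for all large $n$, some mask with at most $Cn^{3/2}/\sqrt{\log n}$ ones has $\operatorname{err}_{T,\Lambda}\le\varepsilon_0$.*

This implies Theorem 2.1. Indeed, for each integer $j$, the minimum of $\operatorname{err}_{j,j}$ over masks of density at most $p_n$ tends to zero in probability. The same holds along some sequence $j_n\to\infty$. Let $M_n$ attain that minimum, and use that $\operatorname{err}_{T,\Lambda}$ is nondecreasing in $T$ and $\Lambda$.

The proof uses countably many events of probability one, and we fix an outcome in all of them. In particular, for large $n$, the initial parameters satisfy $\|W_l\|_{\rm op}\le3$, and all entries of $U$ and $a$ are at most $\log n$ in absolute value. Constants may depend on the outcome, but never on $n$, the run or the input. *Bounded* means bounded by such a constant for all large $n$.

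Let $\operatorname{tail}(v,R)=\|(|v|-R)_+\|$. This is $1$-Lipschitz in $v$. A family of vectors is *light* if
$$\lim_{R\to\infty}\limsup_n\ \sup_v\operatorname{tail}(v,R)=0 .$$

We will compare a reference computation with a second computation that may depend on an accuracy parameter $\varepsilon$. Write $q'\approx q$ if
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\text{runs},\,x}\|q'-q\|=0 .$$
Hidden matrices are measured in operator norm, and $U$ in the norm $n^{-1/2}\|U\|_F$.

**Lemma A.1 (Comparison).** *Suppose the reference quantities are bounded and do not depend on $\varepsilon$.*

1. *The relation $\approx$ is preserved by sums, batch averages, scalar multiplication, inner and outer products, uniformly bounded linear maps, $\phi$ and $\psi_b$. It is preserved by $(u,v)\mapsto\phi'(u)\odot v$ if the reference vectors $v$ are light.*
2. *Suppose the reference is a network whose vectors $g_l$ are light. Let a second network have parameters bounded uniformly in small $\varepsilon$, with*
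$$U'\approx U,\qquad a'\approx a,\qquad W_l'h_{l-1}\approx z_l,\qquad W_l'^\top\delta_l\approx g_{l-1}.$$
*Then its forward vectors, backward vectors and output are $\approx$ those of the reference.*

*Proof.* In part 1, all operations but the last are Lipschitz on bounded sets, uniformly in $n$ and in the batch size. For the last, clipping $v$ at level $R$ gives
$$\|\phi'(u')\odot v'-\phi'(u)\odot v\|\le C\big(\|v'-v\|+R\|u'-u\|+\operatorname{tail}(v,R)\big).\tag{1}$$
Take the limits in $n$ and $\varepsilon$, and then let $R\to\infty$.

For part 2, induct upward using $z_l'=W_l'h'_{l-1}\approx W_l'h_{l-1}\approx z_l$. Then induct downward in the same way, using (1) for $\delta'_l$. ∎

### A.2 Dense Training Is Approximately Block-Constant

A *program vector* is obtained from the initial $a$ and the columns of the initial $U$ by a fixed finite sequence of the following operations:

- rational linear combinations;
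- multiplication by an initial $W_l$ or $W_l^\top$;
- the maps $v\mapsto\phi(v)$ and $(u,v)\mapsto\phi'(u)\odot v$.

There are countably many such sequences.

We use the tensor-program master theorem (Yang, 2020; see also Yang & Hu, 2021). It concerns any fixed computation built from i.i.d. Gaussian vectors, independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries and their transposes, and polynomially bounded coordinatewise maps. It states that the coordinate average of any polynomially bounded function of the resulting vectors converges almost surely to a finite limit. In particular, $\frac1n\sum_iv_i^4$ is bounded for each program vector, so each program vector is bounded and light.

Call a sequence of sets $V_n\subset\mathbb R^n$ *tame* if, for every $\varepsilon>0$, some fixed finite list of program vectors is an $\varepsilon$-net of $V_n$ for all large $n$. Tame families are bounded and light.

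**Lemma A.2.** *Let $V$ consist of all vectors $z_l,h_l,g_l,\delta_l$ of the dense network, over all layers, runs, inputs and times $t\le T$. Then $V$ is tame, and the parameters remain bounded.*

*Proof.* Tameness is preserved by finite unions, sums, $\phi$, and multiplication by the initial matrices or their transposes.

It is preserved by $(u,v)\mapsto\phi'(u)\odot v$ because of (1). First choose a net for $v$, then choose $R$, and then choose a finer net for $u$.

It is also preserved by combinations $\sum_b\kappa_bv_b$ with $\sum_b|\kappa_b|\le C$ and arbitrarily many terms. Replace each $v_b$ by a net point, collect the coefficients of each net point, and round them to a finite rational grid.

Now induct on $t$. By the induction hypothesis, the earlier outputs are bounded, and hence so are the earlier values of $\psi_b$. Thus the parameters at time $t$ are bounded, and $U_tx$ and $a_t$ are combinations of the kind just described. Moreover,
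$$W_{l,t}v=W_{l,0}v-\sum_{s<t}\operatorname{avg}_b\ \psi_b\,\langle h_{l-1,s}(x_b),v\rangle\,\delta_{l,s}(x_b).$$
So $W_{l,t}$ maps tame families to tame families, and the same argument applies to its transpose. A forward pass followed by a backward pass completes the step. ∎

Let $I_1,\dots,I_k\subset[n]$ be disjoint blocks of equal size. Let $Q:\mathbb R^n\to\mathbb R^k$ take block averages. Let $E:\mathbb R^k\to\mathbb R^n$ assign the $i$th coordinate to all of $I_i$, with zeros outside the blocks. Then $P=EQ$ is an orthogonal projection.

**Lemma A.3 (Blocks).** *For every $\varepsilon>0$ there are a rational $\alpha\in(0,1)$ and integers $k,m$ with the following property. For all large $n$, there are $k$ blocks of size $\lfloor n/m\rfloor$, avoiding the indices $j\le\alpha n$, such that $\|v-Pv\|\le\varepsilon$ for every $v\in V$.*

*Proof.* Take a finite $\varepsilon/4$-net of program vectors. Choose $R$ so that each has tail at most $\varepsilon/4$. Clip them to $[-R,R]$ and round toward zero to multiples of $\varepsilon/4$. Every $v\in V$ is within $3\varepsilon/4$ of a rounded vector.

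The joint level sets of the rounded vectors form at most $J_0$ cells, where $J_0$ does not depend on $n$. Remove the indices $j\le\alpha n$ and cut each cell into pieces of size $\lfloor n/m\rfloor$. There are at least $k=\lfloor(1-\alpha)m\rfloor-J_0$ complete pieces. Keep $k$ of them.

For large $n$, the uncovered fraction is at most $\alpha+(J_0+2)/m$. Choose $\alpha$ and $m$ to make this less than $\min\{1/2,(\varepsilon/4R)^2\}$. Zeroing a rounded vector outside the blocks then changes it by at most $\varepsilon/4$ and puts it in the range of $P$. ∎

The *block model* has hidden matrices $W_l'=EA_lQ$, initialized at $A_{l,0}=QW_{l,0}E$. Its $U$ and $a$ start at their original values. Its output is
$$F=\big\langle a,\phi\big(E\,G(A,Q\phi(Ux))\big)\big\rangle,\qquad G(A,u)=A_L\phi\big(A_{L-1}\cdots\phi(A_2u)\big).$$
We regard $A=(A_2,\dots,A_L)$ as a vector in $\mathbb R^N$, where $N=(L-1)k^2$. We train $U$ and $a$ as before, and train $A$ with its Euclidean gradient. Since $Q=E^\top/\lfloor n/m\rfloor$, the resulting update direction for $W_l'$ is $(P\delta_l')\otimes(Ph_{l-1}')$.

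**Lemma A.4.** *The block model's vectors and outputs are $\approx$ those of the dense network at all times $t\le T$.*

*Proof.* We show by induction that
$$U'\approx U,\qquad a'\approx a,\qquad W_l'\approx PW_lP.$$
These are equalities at time zero. Given them, Lemma A.3 yields
$$W_l'h_{l-1}\approx PW_lPh_{l-1}\approx Pz_l\approx z_l,$$
and likewise $W_l'^\top\delta_l\approx g_{l-1}$. Lemma A.1 now matches all vectors and outputs. Hence the updates of $U$ and $a$ match, and
$$(P\delta'_l)\otimes(Ph'_{l-1})\approx P(\delta_l\otimes h_{l-1})P .$$
This proves the hypothesis at the next time. ∎

From now on, fix $\varepsilon$ so that the block model has tracking error at most $\varepsilon_0/3$ for large $n$. This fixes $\alpha,k,m$ and $N$. There is a constant $R_0$ bounding all entries of $Q\phi(U_tx)$, $A_0$ and $A_t-A_0$ in that model.

### A.3 Moving the Hidden Parameters into Memory

Let $S=\{j\le\alpha n:|U_{j0}|\le1\}$, evaluated at initialization. These first-layer neurons have no influence in the block model. Let $M_U$ delete all their incoming weights except the bias, and keep the rest of $U$.

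Their initial activations then form a vector $c$, supported on $S$ and independent of the input. Its entries are bounded. By the law of large numbers, $\|c\|^2$ converges almost surely to a positive constant.

Choose positive rationals $\sigma,\tau$, and set
$$\lambda=\sigma^2/\|c\|^2,\qquad \Omega=\{(u,s,y):\ |u|_\infty\le R_0+1,\ \tfrac12\le s\le2,\ |y|_\infty\le\sigma(R_0+1)\},$$
where $u\in\mathbb R^k$ and $y\in\mathbb R^N$. Since $\phi'(0)\ne0$, we can take $\sigma,\tau$ so small that the coordinatewise map
$$\iota(u,s,y)=\phi(\tau u,\tau s,y)$$
is a diffeomorphism near $\Omega$, and $\phi(\tau s)\neq0$ on $\Omega$.

Given a $C^1$ map $H$ with values in $\mathbb R^k$, the *memory model* has parameters $U$, $a$ and $w_1,\dots,w_N\in\mathbb R^n$. They start at $M_U\odot U_0$, $a_0$ and zero. It computes
$$h=\phi(Ux),\qquad (u,s,y)=\Big(Qh,\ \frac{\langle c,h\rangle}{\|c\|^2},\ (\langle w_e,h\rangle)_{e\le N}\Big),\qquad z=EH(u,s,y),\qquad f=\langle a,\phi(z)\rangle .$$
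Its backward quantities are
$$(\zeta^u,\zeta^s,\zeta^y)=\tfrac1nDH^\top E^\top(\phi'(z)\odot a),\qquad g=nQ^\top\zeta^u+\frac{\zeta^sc}{\|c\|^2}+\sum_e\zeta^y_ew_e .$$
Thus $\zeta=\partial f/\partial(u,s,y)$. Each of the following update directions is multiplied by $-\psi_b(f)$ and averaged over the batch:
$$U:\ M_U\odot\big((\phi'(Ux)\odot g)x^\top\big),\qquad w_e:\ \lambda\zeta_e^y\,\mathbf 1_S\odot h,\qquad a:\ \phi(z).\tag{2}$$

**Lemma A.5 (Exact memory).** *With*
$$H_*(u,s,y)=G\big(A_0+y/(\sigma s),\,u\big),$$
*the memory model and the block model have identical outputs and last-layer features on every run.*

*Proof.* We show by induction that $a$ and the rows of $U$ outside $S$ agree in the two models, that the rows in $S$ do not move, and that
$$w_e=\sigma(A_t-A_0)_e\,c/\|c\|^2 .$$
These statements give $s=1$ and $y=\sigma(A_t-A_0)$. So the features and outputs agree, and
$$\zeta^u=\partial_uF,\qquad \zeta^y=\sigma^{-1}\partial_AF,\qquad \zeta^s=-(A_t-A_0)\cdot\partial_AF .$$
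The last two terms of $g$ therefore cancel. What remains is the block model's first-layer backward vector, which vanishes on $S$.

Finally, the update direction of $w_e$ is
$$\lambda\sigma^{-1}(\partial_AF)_e\,c=\sigma(\partial_AF)_e\,c/\|c\|^2.$$
This matches the update of $A$ and completes the induction. ∎

We next replace $H_*$ by a network. The argument is the usual one through derivatives of ridge functions (see Pinkus, 1999), adapted to the absence of biases.

**Lemma A.6.** *Let $\Omega'$ be a compact box on which one coordinate never vanishes. Every map that is $C^1$ near $\Omega'$ can be approximated in $C^1(\Omega')$ by bias-free $\phi$-networks with any prescribed positive number of hidden layers.*

*Proof.* It suffices to treat scalar maps. Finite differences in $t$ of $\phi(t\,w\cdot v)$ at $t=0$ show that the closed span of the functions $\phi(w\cdot v)$ contains $\phi^{(j)}(0)(w\cdot v)^j$. Powers of linear forms span the homogeneous polynomials. So the closed span contains either all odd polynomials or all even polynomials vanishing at zero.

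The sets $\Omega'$, $-\Omega'$ and $\{0\}$ are disjoint. The target therefore has a $C^1$ extension of the required parity that vanishes at zero. Approximate this extension by polynomials in $C^1$ on a large centered ball, symmetrize, and remove the constant term. This proves the claim for one hidden layer.

To add a layer, compose with $o\mapsto(\phi(to)-\phi(-to))/(2t\phi'(0))$. As $t\to0$, this map tends to the identity in $C^1$ on compact sets. ∎

Apply the lemma to $H_*\circ\iota^{-1}$ on $\iota(\Omega)$, with $L-3\ge1$ hidden layers. For each $\varepsilon'>0$, we obtain
$$\widehat H(u,s,y)=D_L\,\phi\big(D_{L-1}\cdots\phi(D_3\,\iota(u,s,y))\big),\qquad\|\widehat H-H_*\|_{C^1(\Omega)}\le\varepsilon'.$$
The map $H_*$ depends on $n$ only through $A_0$, which lies in a compact set. The possible maps thus lie in a compact subset of $C^1(\Omega)$. Hence $\widehat H$ can be chosen from a finite list that does not depend on $n$.

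**Lemma A.7.** *With $\varepsilon'$ as the accuracy parameter, the memory model with $\widehat H$ is $\approx$ the memory model with $H_*$.*

*Proof.* In the reference model, $g$ and $a_t-a_0$ have bounded entries. So $g$ and $a_t$ are light. The reference point $(u,s,y)$ stays at distance at least $\min(\frac12,\sigma)$ from the boundary of $\Omega$.

The maps $H_*$ and $DH_*$ are equicontinuous on $\Omega$. Therefore, evaluating $\widehat H$ and $D\widehat H$ at a point $\approx(u,s,y)$ gives values $\approx H_*(u,s,y)$ and $DH_*(u,s,y)$. Every other operation in the model and in (2) is covered by Lemma A.1. Induct over the $T$ steps. ∎

Fix $\varepsilon'$ so that this replacement adds at most $\varepsilon_0/3$ to the tracking error for large $n$.

### A.4 Realizing the Memory Model by a Mask

**Masses.** Let $\nu=\lfloor n^{3/5}\rfloor$. Split the first $N\nu$ neurons of layer 2 into groups $Y_1,\dots,Y_N$ of size $\nu$, with union $Y$. Give these neurons mass $\omega=1/\nu$, and give every other neuron mass $\omega=1/n$.

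In this subsection, $\|v\|^2=\sum_i\omega(i)v_i^2$. Operator norms and adjoints $W^*$ refer to these norms, and we define the backward vectors by $g_{l-1}=W_l^*\delta_l$. This changes only the bookkeeping. The update direction of a hidden weight is
$$\partial f/\partial W_{l,ij}=\omega(i)\,\delta_{l,i}\,h_{l-1,j},\tag{3}$$
and the formulas for $U$ and $a$ are unchanged. Each layer has total mass at most $N+1$, so Lemma A.1 holds with adjoints in place of transposes.

The operator norm of $W$ is the Euclidean operator norm of the matrix with entries $\sqrt{\omega(i)/\omega(j)}\,W_{ij}$. Define
$$[W]=\max\Big\{\max_i\sum_j|W_{ij}|,\ \max_j\sum_i\frac{\omega(i)}{\omega(j)}|W_{ij}|\Big\}.$$
This bounds the $\ell_\infty\to\ell_\infty$ norms of $W$ and $W^*$. By the Schur test, it also bounds $\|W\|_{\rm op}$.

**An ideal network.** We write the memory model with $\widehat H$ as a network of width $n$. Fix a sufficiently large integer $m'$.

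- In layer 2, assign a block of $\lfloor n/m'\rfloor$ neurons outside $Y$ to each pre-activation $\tau u_i$ and to $\tau s$.
- Give each neuron of $Y_e$ the incoming row $w_e^\top/n$.
- In layers $3,\dots,L-1$, assign a block of $\lfloor n/m'\rfloor$ neurons to each unit of $\widehat H$. It receives the combination of the preceding block and group averages prescribed by $D_l$.
- In layer $L$, apply $ED_L$ to the preceding block averages.

All other hidden weights are zero. Let $K_l$ denote the initial hidden matrices of this network. They vanish on the rows in $Y$. For constants $\mu,J\in\mathbb N$,
$$|K_{l,ij}|\le\mu\,\omega(j),\qquad K_l\text{ has at most }J\text{ distinct rows}.\tag{4}$$

Each group $Y_e$ has total mass one, and its neurons are identical. Hence $\delta_{2,i}=\zeta^y_e$ for $i\in Y_e$. By (2), the ideal network trains $a$ and the masked $U$ by the usual rules, and its only hidden update direction is
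$$W_2:\quad\lambda\,(\mathbf 1_Y\odot\delta_2)\otimes(\mathbf 1_S\odot h_1).\tag{5}$$

The ideal network is a valid reference for Lemma A.1. To see this, suppose inductively that its parameters are bounded, that $|W_{l,ij}|\le C\omega(j)$, and that the biases in $S$ are bounded. Then $z_L$ and all $g_l$ with $l<L$ have bounded entries. One step therefore changes the entries of $a$, of each $w_e$, and of the biases in $S$ by bounded amounts. The hypothesis persists for $T$ steps, and all $g_l$ are light.

**Pruning lemmas.** We use the following case of the matrix Bernstein inequality (Tropp, 2012). Suppose a matrix of size at most $n\times n$ has independent centered entries bounded by $\rho$, with row and column variance sums at most $v$. Then, with probability at least $1-n^{-2}$, its Euclidean operator norm is at most
$$C\big(\sqrt{v\log n}+\rho\log n\big).\tag{6}$$

The events concerning the initialization in the next two lemmas have summable failure probabilities. They are indexed by the countably many choices of $N,\mu,\alpha,\sigma$. By Borel–Cantelli, almost surely each of them holds for all large $n$.

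**Lemma A.8 (Fixed edges).** *Let $W$ be an initial hidden matrix. Simultaneously for all $K$ that satisfy (4) and vanish on rows in $Y$, there is a mask $M^{\rm fix}$, also vanishing on those rows, such that*
$$\|M^{\rm fix}\odot W-K\|_{\rm op}=o(1),\qquad[M^{\rm fix}\odot W]\le C .$$
*Every retained weight has magnitude at least $\frac13\sqrt{\log n/n}$. Consequently, $M^{\rm fix}$ has $O(n^{3/2}/\sqrt{\log n})$ ones.*

*Proof.* We consider only rows of mass $1/n$, so $\omega(i)\le\omega(j)$. Let $\gamma$ be the standard Gaussian density, and define $t_j>0$ by
$$\gamma(t_j)-\gamma(\log n)=\mu\sqrt n\,\omega(j).$$
The right side is $O(n^{-1/10})$. Thus, for large $n$, the solution exists and satisfies $t_j\ge\frac13\sqrt{\log n}$. Put
$$W^\pm_{ij}=|W_{ij}|\,\mathbf 1\{t_j\le\pm\sqrt n\,W_{ij}\le\log n\},\qquad \rho=\frac{\log n}{\sqrt n}.$$
Then $0\le W^\pm_{ij}\le\rho$ and $\mathbb EW_{ij}^\pm=\mu\,\omega(j)$.

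Each sum in the definition of $[W^\pm]$ has bounded mean and independent terms in $[0,\rho]$. Scalar Bernstein bounds and a union bound give $[W^\pm]\le C$.

After rescaling by $\sqrt{\omega(i)/\omega(j)}$, the entries of $W^\pm-\mathbb EW^\pm$ are bounded by $\rho$ and have variance at most $\mu\rho/n$. So (6) gives
$$\|W^\pm-\mathbb EW^\pm\|_{\rm op}=o(1).$$
Neither of these events involves $K$.

Now fix such a $W$ and any admissible $K$. Let $\pi^\pm_{ij}=(K_{ij})_\pm/(\mu\omega(j))\in[0,1]$. Keep each edge in the support of $W^\pm$ independently with probability $\pi^\pm_{ij}$. The mean of the masked matrix, minus $K$, is
$$\pi^+\odot(W^+-\mathbb EW^+)-\pi^-\odot(W^--\mathbb EW^-).$$
Since $\pi^\pm$ has at most $J$ distinct rows, $\pi^\pm\odot Z$ is a sum of at most $J$ matrices, each obtained by multiplying $Z$ on both sides by diagonal contractions. The displayed matrix therefore has norm $o(1)$.

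The rescaled fluctuation of the masked matrix about its mean has entries at most $\rho$. Its row and column variance sums are at most $\rho([W^+]+[W^-])$. By (6), some outcome of the thinning has fluctuation $o(1)$.

Finally, each row has bounded absolute sum. The lower bound on retained magnitudes then allows only $O(\sqrt{n/\log n})$ edges per row. ∎

**Lemma A.9 (Memory edges).** *There is a mask $M^{\rm mem}$ supported on $Y\times S$, with $O(\nu^2)$ ones, such that*
$$[M^{\rm mem}\odot W_{2,0}]=o(1),\qquad[M^{\rm mem}/\nu]\le C,\qquad\|M^{\rm mem}/\nu-\lambda\,\mathbf 1_Y\otimes\mathbf 1_S\|_{\rm op}\le Cn^{-1/10}\log n .$$

*Proof.* Condition on $U_0$, which fixes $S$ and $\lambda$, and put $q=\lambda\nu/n$. Keep $(i,j)\in Y\times S$ when the magnitude of its initial weight is below the $q$-quantile of that magnitude. The mask entries are independent Bernoulli$(q)$ variables. The retained weights have magnitude at most $2q/\sqrt n$.

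By Chernoff bounds, all row degrees are $O(\nu)$. All column degrees are $O(\nu^2/n)$, since their mean is of order $n^{1/5}$. Hence $[M^{\rm mem}]=O(\nu)$, and
$$[M^{\rm mem}\odot W_{2,0}]=O(\nu q/\sqrt n)=O(n^{-3/10}).$$

The mean of $M^{\rm mem}/\nu$ is $\lambda\mathbf 1_Y\otimes\mathbf 1_S$. Its rescaled centered entries are bounded by $\sqrt n\,\nu^{-3/2}=O(n^{-2/5})$ and have variance at most $\lambda/\nu^2$. Apply (6) with $v=\lambda n/\nu^2=O(n^{-1/5})$. ∎

**Proof of Theorem A.1.** Let $M$ keep all of $a$, the entries $M_U$ of $U$, the fixed edges for each $K_l$, and the memory edges. The number of ones is
$$O(n)+O(n^{3/2}/\sqrt{\log n})+O(n^{6/5}).$$

*Entrywise bounds.* In the masked network, let $\Gamma_t$ be the maximum of $2$, the quantities $[W_l]$, and the absolute entries of $U$ and $a$. All entries of the forward and backward vectors, and all values of $\psi_b$, are bounded by a fixed polynomial in $\Gamma_t$.

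By (3), one step changes a fixed edge by at most $\operatorname{poly}(\Gamma_t)/n$. Its initial magnitude is at least $n^{-1/2}$. So the change $\Delta$ on the fixed edges of a layer satisfies
$$[\Delta]\le n^{-1/2}\operatorname{poly}(\Gamma_t).\tag{7}$$
The update direction on the memory edges is
$$\operatorname{diag}(\delta_2)\,(M^{\rm mem}/\nu)\operatorname{diag}(h_1),\tag{8}$$
and its $[\,\cdot\,]$-norm is at most $\operatorname{poly}(\Gamma_t)$.

Thus $\Gamma_{t+1}\le\operatorname{poly}(\Gamma_t)$. Since $\Gamma_0=O(\log n)$ and $T$ is fixed, every $\Gamma_t$ is at most a fixed power of $\log n$, uniformly over runs.

*Comparison.* By (7), the fixed edges move by $o(1)$ in operator norm. By Lemma A.9, the direction (8) differs from (5), evaluated at the masked network's own vectors, by at most $n^{-1/10}\operatorname{polylog}n$ in operator norm. So the masked network follows the ideal network's update rule up to a uniform $o(1)$ error.

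By Lemmas A.8 and A.9, the two initializations differ by $o(1)$. Apply Lemma A.1 at each of the $T$ steps, with the ideal network as reference. Their parameters, features and outputs then differ by $o(1)$, uniformly over runs and inputs.

Combining this with Lemmas A.4, A.5 and A.7 gives
$$\operatorname{err}_{T,\Lambda}(M)\le2\varepsilon_0/3+o(1).\qquad∎$$

### A.5 Formal Proof of the Collapse Theorem

We return to the uniform masses $1/n$. Let $B=\sup|\phi|$, and define
$$\beta(W)=\sup_{|h|_\infty\le B}\ \frac1n\sum_i\min\{1,|(Wh)_i|\}.$$
This functional is subadditive and satisfies $\beta(W)\le\frac Bn\sum_{ij}|W_{ij}|$.

**A bound for every mask.** Since $|\phi(z)-\phi(0)|^2\le C\min\{1,|z|\}$, Cauchy–Schwarz gives
$$|f(x)-f(x')|\le C\|a\|\sqrt{\beta(W_L)} .$$
With probability tending to one, $\|a_0\|\le2$. We have $\|a_{t+1}\|\le\|a_t\|+B\Lambda(1+B\|a_t\|)$, so $\|a_t\|$ and the values of $\psi_b$ remain bounded for every mask and run.

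Let $M_L$ be the mask on $W_L$, with row degrees $d_i$ and density $p'\le Cp_n$. One step changes a retained weight in row $i$ by at most $C|a_{t,i}|/n$. It therefore increases $\beta(W_L)$ by at most
$$\frac Cn\sum_i|a_{t,i}|\frac{d_i}n\le C\|a_t\|\Big(\frac1n\sum_i\frac{d_i}{n}\Big)^{1/2}\le C\sqrt{p'},$$
where we used $d_i/n\le1$. Consequently,
$$\operatorname{osc}(M)^2\le C\big(\beta(M_L\odot W_{L,0})+\sqrt{p_n}\big).\tag{9}$$

**Part 1.** With probability tending to one, all entries of $W_{L,0}$ have magnitude at most $3\sqrt{\log n/n}$. Then $\beta(M_L\odot W_{L,0})\le Cp_n\sqrt{n\log n}$ for all admissible masks simultaneously. Apply (9).

**Part 2.** Condition on the mask. Call a row or column of $M_L$ *heavy* if it has more than $\sqrt{p'}\,n$ ones. There are at most $\sqrt{p'}\,n$ heavy rows, and at most as many heavy columns. Let $Z=M_L\odot W_{L,0}$, and let $Z'$ be $Z$ with its heavy rows and columns set to zero. Then
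$$\beta(Z)\le\sqrt{p'}+B\|Z'\|_{\rm op}+B\,p'^{1/4}\|Z\|_{\rm op}.$$

For an $n\times n$ matrix with independent centered Gaussian entries, the expected operator norm is at most $C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log n})$ (Bandeira & van Handel, 2016). Here $\sigma_1^2$ and $\sigma_2^2$ are the largest row and column variance sums, and $\sigma_*^2$ is the largest entry variance. This gives
$$\mathbb E\|Z\|_{\rm op}\le C,\qquad \mathbb E\|Z'\|_{\rm op}\le C\big(p'^{1/4}+\sqrt{\log n/n}\big).$$
Thus $\mathbb E\beta(Z)\to0$, and (9) proves the claim.

**Part 3.** Fix distinct $x,x'\in X$. They are linearly independent because they share the constant coordinate.

If $(\xi,\xi')$ is a nondegenerate Gaussian pair, then $\phi(\xi)$ and $\phi(\xi')$ are linearly independent in $L^2$. Indeed, the pair has full support, and $\phi$ is continuous and nonconstant. Applying the law of large numbers layer by layer, we find that at initialization $\|h_L(x)-h_L(x')\|^2$ converges in probability to some $\kappa>0$.

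Let $D(\theta)=f(\theta,x)-f(\theta,x')$. Take one batch with $\psi\equiv-2\eta$ at $x$ and $\psi\equiv2\eta$ at $x'$, where $0<\eta\le\Lambda/2$. Then $\theta_1=\theta_0+\eta\nabla D(\theta_0)$. In the parameter inner product of Section 2,
$$D(\theta_1)-D(\theta_0)=\int_0^\eta\big(\nabla D(\theta_0+r\nabla D(\theta_0)),\ \nabla D(\theta_0)\big)\,dr .$$

At $r=0$, the integrand is at least $\|h_L(x)-h_L(x')\|^2$. The integrand is a finite sum of products of inner products of forward and backward vectors. At initialization, the fourth moments of these vectors converge to deterministic limits. Estimate (1) therefore gives a deterministic $\eta>0$ for which the integrand is at least $\kappa/2$ on $[0,\eta]$, with probability tending to one.

Hence $\max_{t\le1}|D(\theta_t)|\ge\eta\kappa/4$, which proves the claim with $c_0=\eta\kappa/4$. ∎
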